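\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{clm}{Claim}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\icx}{\le_{\mathrm{icx}}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}

\title{On the Completeness of Dynamic Priority Queues\\ for Risk Sensitive Quality of Service}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint pricing and scheduling models confine the service-provider to delay dependent priorities because this family is \emph{complete}: it attains the achievable vectors of mean waiting times. Customers and contracts also care about variability and tails. We ask what remains of completeness when the mean is replaced by all risk averse measures at once, that is, by the increasing convex order, and priority may grow nonlinearly with delay.

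Consider a non-preemptive $M/G/1$ queue with any number of classes, class loads $\rho_i$, total load $\rho<1$, and service times of mean residual life at most $R$. For every non-anticipative, work conserving, regenerative policy we find one delay dependent priority rule under which each class waits no more, in the increasing convex order, than under that policy plus an independent delay of mean at most $3R/(1-\rho+\min_i\rho_i)$. This delay stays bounded as $\rho\to1$ if no class load vanishes, and it cannot be removed in general. The proof gives an explicit index rule with the corresponding guarantee for nondecreasing convex delay costs of polynomial growth. In sufficiently heavy traffic it also gives an approximate conservation law for conditional value at risk, together with a converse. For two classes, and policies that see only the head of each queue, completeness is exact. Nonlinearity is essential: in the pricing model, linear priorities can lose all the revenue.
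\end{abstract}

\section{Introduction}
A firm that sells spare capacity to new customers has to keep the promises it made to its existing ones. It therefore needs to know which combinations of Quality of Service (QoS) it can deliver, and which simple scheduling rules deliver them. When QoS is the mean waiting time, both questions have classical answers. Conservation laws describe the achievable region, and Kleinrock's delay dependent priority (DDP) rules, with their limiting cases, fill it. Gupta and Hemachandra \cite{GH} build on this completeness: it reduces their game between a service-provider and a user-set to the choice of one priority parameter.

In their motivating applications the mean is only part of the promise. An online retailer pays for the days by which deliveries are late. A computing facility is judged by the waits of its unluckiest one percent of jobs. Once such measures enter a service level agreement (SLA) or a demand function, completeness for means no longer justifies a restriction to priority rules. A general policy can use the delays of all waiting customers, and the optimal one is not known in general.

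We show that the restriction costs little if priority may be any nondecreasing function of the delay. Write $X\icx Y$ if $\E f(X)\le\E f(Y)$ for all nondecreasing convex $f$. Expected tardiness, moments and conditional value at risk (CVaR) are all monotone in this order. We compare with all non-preemptive, non-anticipative, work conserving policies that regenerate when the system empties. The first three results hold for any number of classes, and assume service times of bounded mean residual life.
\begin{enumerate}
\item \emph{Completeness} (Theorem \ref{thm:complete}). For every policy $\pi$ there is a single DDP rule $q$ such that
\[
W_i^q\icx W_i^\pi+S_i^e+Z\quad\text{for every class } i.
\]
Here $W_i$ is the waiting time, $S_i^e$ is a residual service time, and $Z$ is exponential. The mean of $Z$ is bounded in heavy traffic if the class loads stay away from zero, whereas the average wait grows like $1/(1-\rho)$. Some extra delay is unavoidable (Claim \ref{clm:gap}).
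\item \emph{Convex costs} (Theorem \ref{thm:cost}). For given nondecreasing convex delay costs of polynomial growth, an explicit DDP rule costs no more than any policy handicapped by that extra delay. For power costs it is within a factor $1+O(1-\rho)$ of optimal, again if no class load vanishes.
\item \emph{Achievable region} (Theorem \ref{thm:cvar}). In sufficiently heavy traffic, one linear inequality for each CVaR level is necessary and sufficient for achievability, up to explicit errors. Their relative size is $O(1-\rho)$ in the same regime, uniformly in the level.
\item \emph{Two classes} (Theorem \ref{thm:two}). Against policies that see only the head of each queue, no extra delay is needed, and finite variance of the service times suffices.
\end{enumerate}
Section \ref{sec:pricing} applies these results to the pricing problem.

\subsection{Related literature}
Linear DDP is due to Kleinrock \cite{K64}. Nonlinear versions appear in \cite{KF,LSTZ}, and waiting time distributions are derived in \cite{STZ}. The achievable region for means and its synthesis by DDP are found in \cite{CM,FG}. Other families that are complete for two-class means are given in \cite{GHV}, which also points to studies of the achievable variances for one class and tail probabilities for two. The pricing model is from \cite{SRH}.

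Van Mieghem \cite{VM} proved that the generalized $c\mu$ rule is optimal for convex delay costs in the diffusion limit. Stolyar and Ramanan \cite{SR} proved that linear DDP is optimal for weighted tail decay rates. Both results are asymptotic. At fixed load, Li et al.\ \cite{Li} and Aalto \cite{Aalto} derive index heuristics. The closest optimality result we know is that of Gurushankar et al.\ \cite{Look}. They find the best nondecreasing index policy in a preemptive two-class $M/M/1$ queue in which one class has linear cost, and ask how far index policies are from the true optimum. For the non-preemptive queue, Theorem \ref{thm:cost} bounds this gap when every class has a convex cost, and Claim \ref{clm:gap} shows that it can be positive.

Several ingredients are borrowed. The exponential look-ahead in our index has the form proposed in \cite{Li,Look}, with a different mean, and the head-of-line state of Section \ref{sec:two} is also used there. Claim \ref{clm:lower} is a stochastic version of the schedulability test for deadlines \cite{LWF}. Comparing the work above a priority level and then integrating over levels follows \cite{SGH}. That waiting customers in a DDP queue look like a Poisson process is a key observation of \cite{STZ}. Obtaining a switching curve by value iteration is a standard method \cite{Hajek}. Finally, Theorem \ref{thm:two} resembles the comonotone improvement theorem of risk sharing \cite{LM}.

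\section{System Description}\label{sec:model}
One server handles $N\ge2$ classes. Class $i$ arrives in a Poisson stream of rate $\lambda_i>0$. Its service times $S_i>0$ have mean $m_i$ and finite variance. All streams and service times are independent. Put $\rho_i=\lambda_im_i$ and assume $\rho=\sum_i\rho_i<1$. The \emph{age} of a customer is the time since its arrival.

Let $\cF$ be the set of non-preemptive, non-anticipative, work conserving policies. Randomization is allowed and, as usual, a policy starts afresh in each busy period. Let $W_i^\pi$ be the steady state waiting time of class $i$ under $\pi$, and let $V$ be the stationary workload. Kleinrock's conservation law \cite{K65} and the Pollaczek--Khinchine formula read
\begin{equation}\label{eq:cons}
\sum_i\rho_i\E W_i^\pi=\rho\,\E V,\qquad \E V=\frac{\sum_i\rho_i\E S_i^e}{1-\rho},
\end{equation}
where $S_i^e$ has density $\Pb(S_i>s)/m_i$. In sums such as $W_i^\pi+S_i^e+Z$ the terms are independent.

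A \emph{DDP rule} is a vector $q$ of nondecreasing functions $q_i:[0,\infty)\to\mathbb R$. A class $i$ customer of age $w$ has priority $q_i(w)$. The server takes the customer of highest priority, and ties go to the oldest. Let $\cD\subset\cF$ be the set of these rules. It contains the linear rules and the strict priorities.

In Section \ref{sec:main} we assume that
\begin{equation}\tag{R}
\E[S_i-s\mid S_i>s]\le R\quad\text{for all $i$ and all $s\ge0$ with }\Pb(S_i>s)>0.
\end{equation}
Bounded and phase-type distributions satisfy (R) for some $R$. Under (R) the hazard rate of $S_i^e$ is at least $1/R$. So $S_i^e$ is stochastically smaller than an exponential variable of mean $R$, and $\E S_i^2\le2Rm_i$. We put
\begin{equation}\label{eq:C}
\delta=1-\rho+\min_i\rho_i,\qquad C=\frac{2R}{\delta},\qquad Z\ \text{exponential with mean }C.
\end{equation}

We use two elementary facts. First, the length $B$ of a busy period and the number $\nu$ of its customers do not depend on the policy. They have finite second moments, and all moments under (R). Moreover, $\lambda_i\E f(W_i^\pi)$ is the expected sum of $f$ over the class $i$ waits in a busy period, divided by the mean cycle length. Write $\pi_n\to\pi$ if the probability that $\pi_n$ and $\pi$ schedule the same busy period differently tends to zero. All waits are at most $B$. So $\pi_n\to\pi$ implies $\E f(W_i^{\pi_n})\to\E f(W_i^\pi)$ for Lipschitz $f$, and under (R) for $f$ of polynomial growth.

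Second, measure time from the start of a busy period. Each service completion occurs at one of countably many sums of service times. The arrival times of the customers after the first have joint densities and are independent of these sums. Hence, almost surely, \emph{the ages of distinct waiting customers at service completions avoid any given Lebesgue null set}. In particular, strictly increasing priority functions produce no ties.

\section{A Proof of Completeness and the achievable region}\label{sec:main}
We begin with three claims. The first is a compactness property and does not use (R). The other two bound the overdue work, from below for every policy and from above for DDP rules.

\begin{clm}\label{clm:compact}
If $q^n_i\to q_i$ pointwise and each $q_i$ is strictly increasing, then $q^n\to q$. Every sequence in $\cD$ has a subsequence that converges to a member of $\cD$.
\end{clm}
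\begin{proof}
In a busy period $q$ makes finitely many comparisons, almost surely all strict. For large $n$, $q^n$ resolves them in the same way. This proves the first assertion.

Given any rule in $\cD$, define
\[
\hat q_i(w)=\sum_j\int_0^\infty e^{-s}\,\one\{\text{class $j$ at age $s$ ranks strictly below class $i$ at age $w$}\}\,ds .
\]
Then $0\le\hat q_i\le N$ and $\hat q_i(w')-\hat q_i(w)\ge e^{-w}-e^{-w'}$ for $w<w'$. Since $\hat q$ is nondecreasing in the rank and produces no ties, it defines the same rule almost surely. By Helly's theorem, a sequence of such functions has a pointwise convergent subsequence. The limit inherits the bound on increments, so it is strictly increasing.
\end{proof}

Let $X_i(t)$ be the class $i$ work arriving in an interval of length $t$, taken independent of $V$. For a vector of due dates $\alpha\in[0,\infty)^N$ with largest entry $\bar\alpha$, put
\begin{equation}\label{eq:ell}
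\xi_\alpha=\sum_iX_i(\bar\alpha-\alpha_i)-\bar\alpha,\qquad \ell(\alpha)=\E(V+\xi_\alpha)^+ .
\end{equation}
Put $\ell(\alpha)=0$ if some $\alpha_i=\infty$. We call a vector $(T_i)$ of nonnegative integrable random variables \emph{admissible} if
\begin{equation}\label{eq:adm}
\sum_i\rho_i\E(T_i-\alpha_i)^+\ge\ell(\alpha)\quad\text{for all }\alpha\in[0,\infty]^N .
\end{equation}

\begin{clm}\label{clm:lower}
For every $\pi\in\cF$, the vector $(W_i^\pi+S_i^e)$ is admissible.
\end{clm}
\begin{proof}
Let $\alpha$ be finite and consider the stationary queue. Call a class $i$ customer \emph{old} at time $t$ if it arrived by time $t-\alpha_i$. Let $O(t)$ be the unfinished work of old customers. Put
\[
\Xi(t)=V(t-\bar\alpha)+\sum_i\big(\text{class $i$ work arriving in }(t-\bar\alpha,t-\alpha_i]\big)-\bar\alpha ,
\]
where $V(\cdot)$ is the workload process. All the work counted here belongs to customers who are old at $t$, and at most $\bar\alpha$ of it is done by then. So $O(t)\ge\Xi(t)^+$, and $\E\,\Xi(t)^+=\ell(\alpha)$.

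A class $i$ customer with wait $W$ and service time $S$ contributes $\int_0^S(W+s-\alpha_i)^+ds$ to the time integral of $O$. Since $\pi$ is non-anticipative, $S$ is independent of $W$. Hence $\E O(t)=\sum_i\rho_i\E(W_i^\pi+S_i^e-\alpha_i)^+$.
\end{proof}

The next claim is the main step. A DDP rule nearly attains the bound $\ell$ at all of its priority levels at once, and the error is proportional to the fraction of customers who miss their due date.

\begin{clm}\label{clm:upper}
Assume (R). Let $q\in\cD$, $u\in\mathbb R$ and $\alpha_i=\inf\{w\ge0:q_i(w)>u\}\in[0,\infty]$. Then
\[
\sum_i\rho_i\E(W_i^q-\alpha_i)^+\le\ell(\alpha)+C\eta,\qquad\text{where }\eta=\sum_i\rho_i\Pb(W_i^q>\alpha_i).
\]
\end{clm}
\begin{proof}
Consider the stationary queue. Call a class $i$ customer \emph{late} if its wait exceeds $\alpha_i$, and say that a late customer \emph{expires} at age $\alpha_i$. Let $U(t)$ be the unfinished work of customers who have expired by time $t$. The left side of the claim is at most $\E U(0)$.

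A waiting customer older than its due date has priority above $u$, and a younger one does not. Almost surely no waiting customer has age equal to its due date at a service completion. Therefore
\begin{equation}\label{eq:rule}
\text{a customer who is not late starts service only when }U=0 .
\end{equation}

Say that class $i$ is \emph{ahead} at time $t$ if, at some moment of $(t-\alpha_i,t)$, the server was idle or was serving a class $i$ customer who arrived after $t-\alpha_i$. A class with $\alpha_i=\infty$ is always ahead. Let $G$ be the set of times at which some class is ahead.

\emph{Step 1: times outside $G$.} If $t\notin G$, then $\alpha$ is finite, and throughout $(t-\bar\alpha,t)$ the server worked on customers who are old at $t$. In the notation of Claim \ref{clm:lower}, $U(t)\le O(t)=\Xi(t)$. Hence $\E[U(0);0\notin G]\le\ell(\alpha)$.

It remains to show that $I=\E[U(0);0\in G]$ is at most $C\eta$. Note that $I\le\E V<\infty$. Write $I=I_1+I_2$, where $I_1$ is the part on which a late customer is in service.

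\emph{Step 2: blocking.} By \eqref{eq:rule}, after it expires a customer waits for at most one service of a customer who is not late, namely the service in progress. Given the history at expiry, the rest of that service has mean at most $R$ and is independent of the expiring customer's service time. Class $i$ customers expire at rate $\lambda_i\Pb(W_i^q>\alpha_i)$. So $I_2\le R\eta$.

\emph{Step 3: a balance of rates.} The set $G$ is a union of intervals. Each starts at the beginning of an idle period or of the service of a customer who is not late, and $U=0$ at these moments. So the process $U(t)^2\one_G(t)$ increases only at expiry epochs in $G$. There it jumps by $2U(t-)S+S^2$, where the service time $S$ of the expiring customer is independent of the history. The process decreases at rate $2U(t)$ when $t\in G$ and a late customer is in service, and it vanishes in idle periods. Comparing the mean rates of increase and decrease gives
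\begin{equation}\label{eq:balance}
2I_1\le\sum_i\Big(2m_ib_i+\lambda_i\Pb(W_i^q>\alpha_i)\,\E S_i^2\Big)\le2\sum_im_ib_i+2R\eta .
\end{equation}
Here $b_i$ is the expected sum of $U(t-)\one_G(t)$ over the class $i$ expiry epochs in a unit of time. It is zero if $\alpha_i=\infty$.

\emph{Step 4: what an expiring customer sees.} Let $\alpha_i<\infty$. The Mecke formula \cite[Theorem 4.1]{LP} states that $\E\sum_{x\in\Phi}F(x,\Phi)=\int\E F(x,\Phi\cup\{x\})\,\Lambda(dx)$ for $F\ge0$ and a Poisson process $\Phi$ of intensity $\Lambda$. Thus $b_i$ is $\lambda_i$ times the mean of
\[
U(0-)\,\one_G(0)\,\one\{\text{the added customer is still waiting at time }0\}
\]
in the queue with one class $i$ arrival added at time $-\alpha_i$.

Under a DDP rule, a customer has no influence on the schedule until it is chosen. So, if the added customer is still waiting, the schedule up to time $0$ is that of the original queue, and so are $U(0-)$ and $\one_G(0)$. In this schedule the server has neither idled nor served a younger class $i$ customer since time $-\alpha_i$. That is, class $i$ is not ahead at time $0$. Hence
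\[
b_i\le\lambda_i\,\E[U(0);\,0\in G,\ \text{class $i$ is not ahead at }0].
\]
On $G$ at least one class is ahead. Therefore $\sum_im_ib_i\le(\rho-\min_i\rho_i)I=(1-\delta)I$.

With \eqref{eq:balance} and Step 2, this gives $I\le(1-\delta)I+2R\eta$, which is $I\le C\eta$.
\end{proof}

We now integrate over the priority levels. An exponential look-ahead cancels the error term exactly.

\begin{thm}\label{thm:cost}
Assume (R). Let $f_i$ be nondecreasing convex functions of polynomial growth on $[0,\infty)$, and let
\[
q_i(w)=\E f_i'(w+Z)/m_i .
\]
Then $\sum_i\lambda_i\E f_i(W_i^q)\le\sum_i\lambda_i\E f_i(T_i+Z)$ for every admissible $(T_i)$. In particular, for every $\pi\in\cF$,
\[
\sum_i\lambda_i\E f_i(W_i^q)\le\sum_i\lambda_i\E f_i(W_i^\pi+S_i^e+Z).
\]
\end{thm}
\begin{proof}
Put $\bar f_i(w)=\E f_i(w+Z)=C^{-1}\int_w^\infty f_i(s)e^{-(s-w)/C}ds$. Differentiation gives
\begin{equation}\label{eq:resolvent}
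\bar f_i-C\bar f_i'=f_i .
\end{equation}
The function $q_i=\bar f_i'/m_i$ is continuous, nonnegative and nondecreasing. With $\alpha_i(u)$ as in Claim \ref{clm:upper},
\[
\int_0^\infty(w-\alpha_i(u))^+du=\frac{\bar f_i(w)-\bar f_i(0)}{m_i},\qquad
\int_0^\infty\one\{w>\alpha_i(u)\}\,du\le\frac{\bar f_i'(w)}{m_i}.
\]
In Claim \ref{clm:upper}, bound $\ell(\alpha(u))$ by \eqref{eq:adm} and integrate over $u>0$. This yields
\[
\sum_i\lambda_i\E\bar f_i(W_i^q)\le\sum_i\lambda_i\E\bar f_i(T_i)+C\sum_i\lambda_i\E\bar f_i'(W_i^q).
\]
The terms involving $W_i^q$ are finite, so \eqref{eq:resolvent} gives the first assertion. Claim \ref{clm:lower} gives the second.
\end{proof}

\begin{rmk}
Let $J(\pi)=\sum_i\lambda_ic_i\E(W_i^\pi)^r$ with $r\ge1$ and $c_i>0$. Fix the service distributions and let $\rho\to1$ with each $\rho_i$ bounded away from zero. Theorem \ref{thm:cost} and Minkowski's inequality give $J(q)^{1/r}\le J(\pi)^{1/r}+O(1)$, uniformly in $\pi$. By \eqref{eq:cons}, some class has $\E W_i^\pi\ge\E V$. Hence $J(q)\le(1+O(1-\rho))\inf_{\cF}J$.
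\end{rmk}

The rule in Theorem \ref{thm:cost} depends on the costs. A fixed point argument produces one rule that works for every class and every convex cost.

\begin{thm}\label{thm:complete}
Assume (R). For every admissible $(T_i)$ there is $q\in\cD$ with $W_i^q\icx T_i+Z$ for all $i$. In particular, for every $\pi\in\cF$ there is $q\in\cD$ with
\[
W_i^q\icx W_i^\pi+S_i^e+Z\quad\text{for all }i .
\]
\end{thm}
\begin{proof}
Let $t_1,t_2,\dots$ be dense in $[0,\infty)$, and let $g(w)=w+e^{-w}$. Fix $n$, and let $\Sigma$ be the simplex of probability vectors $y=(y_{ik})_{i\le N,\,k\le n}$. For $y\in\Sigma$, let $q^y$ be the rule of Theorem \ref{thm:cost} for the costs
\[
f_i(w)=\frac1{\lambda_i}\Big(\sum_{k\le n}y_{ik}(w-t_k)^++\frac{g(w)}n\Big).
\]
Each $q_i^y(w)$ is strictly increasing in $w$ and continuous in $y$. By Claim \ref{clm:compact}, the violations
\[
v_{ik}(y)=\E(W_i^{q^y}-t_k)^+-\E(T_i+Z-t_k)^+
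\]
are continuous in $y$. By Theorem \ref{thm:cost}, $y\cdot v(y)\le K/n$, where $K=\sum_i\E g(T_i+Z)<\infty$.

By Brouwer's theorem, some $y\in\Sigma$ is the Euclidean projection of $y+v(y)$ onto $\Sigma$. Then $(y'-y)\cdot v(y)\le0$ for all $y'\in\Sigma$, so every $v_{ik}(y)$ is at most $K/n$.

Let $n\to\infty$ along a subsequence given by Claim \ref{clm:compact}. The limit $q\in\cD$ satisfies $\E(W_i^q-t)^+\le\E(T_i+Z-t)^+$ for every $t=t_k$, and so for every $t\ge0$. For nonnegative variables this is the increasing convex order. The last assertion follows from Claim \ref{clm:lower}.
\end{proof}

Thus the inequalities \eqref{eq:adm} describe the achievable region in the increasing convex order. They are necessary up to $S_i^e$ and sufficient up to $Z$.

\subsection{A conservation law for CVaR and its converse}
In heavy traffic the region takes a closed form. For $0\le p<1$ and integrable $X\ge0$, let
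\[
\CVaR_p(X)=\min_{a\ge0}\Big\{a+\frac{\E(X-a)^+}{1-p}\Big\},\qquad L_p=1+\log\frac1{1-p}.
\]
This is the mean of the worst fraction $1-p$ of outcomes. It is subadditive \cite{RU} and monotone in $\icx$. For an exponential variable it equals $L_p$ times the mean.

Suppose $\E V\ge2C$. Define $\gamma>0$ and weights $\omega_i$ by
\[
\omega_i=\rho_i\E e^{\gamma S_i^e}=\lambda_i(\E e^{\gamma S_i}-1)/\gamma,\qquad\sum_i\omega_i=1 .
\]
As a function of $\gamma\in[0,1/R)$, the sum is continuous and increasing, starts at $\rho$, and is at least $\rho+\gamma(1-\rho)\E V$. So $\gamma$ exists and
\begin{equation}\label{eq:gamma}
\gamma\le1/\E V\le\delta/(4R).
\end{equation}
If all classes have the same service distribution, then $\omega_i=\rho_i/\rho$.

\begin{thm}\label{thm:cvar}
Assume (R) and $\E V\ge2C$.
\begin{enumerate}
\item[(i)] Every $\pi\in\cF$ satisfies $\sum_i\omega_i\CVaR_p(W_i^\pi)\ge(\gamma^{-1}-3C)L_p$ for all $p\in[0,1)$.
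\item[(ii)] Let $T_i\ge0$ be integrable, with $\sum_i\omega_i\CVaR_p(T_i)\ge\gamma^{-1}L_p$ for all $p\in[0,1)$. Then some $q\in\cD$ satisfies $\CVaR_p(W_i^q)\le\CVaR_p(T_i)+2CL_p$ for all $i$ and $p$.
\end{enumerate}
\end{thm}
\begin{proof}
Put $\kappa=1-\gamma R\ge1-\delta/4$. By (R), $\kappa\omega_i\le\rho_i\le\omega_i$. We first show that, for finite $\alpha$,
\begin{equation}\label{eq:ellbounds}
\gamma^{-1}e^{-\gamma(\omega\cdot\alpha+2C)}\le\ell(\alpha)\le\gamma^{-1}e^{-\gamma\,\omega\cdot\alpha}.
\end{equation}

Let $S$ be the service time of an arbitrary customer. The two-sided Lundberg inequality \cite[Chapter IV]{AA} states that
\[
\frac{e^{-\gamma x}}{\sup_s\E[e^{\gamma(S-s)}\mid S>s]}\le\Pb(V>x)\le e^{-\gamma x},\qquad x\ge0 .
\]
Each residual $Y=(S-s\mid S>s)$ again satisfies (R). So $\E e^{\gamma Y}=1+\gamma\,\E Y\,\E e^{\gamma Y^e}\le1/\kappa$. Integrating the tail bounds gives, for all real $x$,
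\[
\kappa\gamma^{-1}e^{\gamma(x-x^+)}\le\E(V+x)^+\le\gamma^{-1}e^{\gamma x}.
\]
Since $\E e^{\gamma\xi_\alpha}=e^{-\gamma\,\omega\cdot\alpha}$, the upper bound in \eqref{eq:ellbounds} follows.

Let $\hat\E$ denote expectation under the probability with density proportional to $e^{\gamma\xi_\alpha}$. By Jensen's inequality,
\[
\ell(\alpha)\ge\kappa\gamma^{-1}\exp\big(-\gamma\,\omega\cdot\alpha-\gamma\,\hat\E\xi_\alpha^+\big).
\]
Under $\hat\E$, the $X_i$ in \eqref{eq:ell} are compound Poisson with jump measures $\lambda_ie^{\gamma s}\Pb(S_i\in ds)$. A class $j$ with $\alpha_j=\bar\alpha$ contributes nothing to $\xi_\alpha$. So $\xi_\alpha^+$ is stochastically smaller than the stationary workload of a queue fed by the tilted classes $i\ne j$. Now $\lambda_i\E\varphi(S_i)=\rho_i\E\varphi'(S_i^e)$ when $\varphi(0)=0$. Comparing $S_i^e$ with an exponential variable gives $\lambda_i\E S_ie^{\gamma S_i}\le\rho_i/\kappa^2$ and $\lambda_i\E S_i^2e^{\gamma S_i}\le2R\rho_i/\kappa^3$. Since $\sum_{i\ne j}\rho_i\le1-\delta$ and $\kappa^2\ge1-\delta/2$, that queue is stable, and the Pollaczek--Khinchine formula gives
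\[
\hat\E\xi_\alpha^+\le\frac{(1-\delta)R}{\kappa(\kappa^2-1+\delta)}\le C .
\]
Also $\kappa\ge e^{-2\gamma R}\ge e^{-\gamma C}$. This proves \eqref{eq:ellbounds}.

(i) Let $\alpha_i$ attain the minimum defining $\CVaR_p(W_i^\pi+S_i^e)$. By Claim \ref{clm:lower} and \eqref{eq:ellbounds},
\[
\sum_i\omega_i\CVaR_p(W_i^\pi+S_i^e)\ge\omega\cdot\alpha+\frac{\ell(\alpha)}{1-p}
\ge\min_{a\in\mathbb R}\Big\{a+\frac{e^{-\gamma(a+2C)}}{\gamma(1-p)}\Big\}=\frac{L_p}\gamma-2C .
\]
Now use subadditivity, $\CVaR_p(S_i^e)\le RL_p\le CL_p$, and $L_p\ge1$.

(ii) Given a finite $\alpha$, choose $p$ with $1-p=e^{-\gamma\,\omega\cdot\alpha}$. The hypothesis and the definition of CVaR give
\[
\omega\cdot\alpha+\frac1{1-p}\sum_i\omega_i\E(T_i+2R-\alpha_i)^+\ge\frac{L_p}{\gamma}+2R=\omega\cdot\alpha+\frac{1+2\gamma R}{\gamma}.
\]
We have $\rho_i\ge\kappa\omega_i$ and $\kappa(1+2\gamma R)\ge1$. By \eqref{eq:ellbounds}, $(T_i+2R)$ is therefore admissible. Theorem \ref{thm:complete} gives $q$ with $\CVaR_p(W_i^q)\le\CVaR_p(T_i)+2R+CL_p$, and $2R\le CL_p$.
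\end{proof}

By \eqref{eq:gamma}, both errors are at most a fraction $3C/\E V$ of the main term $L_p/\gamma$. This holds uniformly from the mean ($p=0$) to the far tail ($p\to1$).

\subsection{Some extra delay is necessary}
\begin{clm}\label{clm:gap}
Let $N=2$ and let all service times equal $1$. There is $\pi\in\cF$ such that no $q\in\cD$ has $W_i^q\icx W_i^\pi$ for both classes.
\end{clm}
\begin{proof}
Let $B_2$ be the length of a busy period started by two customers. Choose $c>\E(B_2^2+2B_2)$ and an integer $k>c$. Charge $W^2$ for a class 1 wait and $cW$ for a class 2 wait. By Claim \ref{clm:compact}, some $q$ minimizes the average cost over $\cD$. It suffices to find a cheaper $\pi\in\cF$.

Suppose the first service of a busy period leaves exactly one class 2 customer and $j\in\{1,k\}$ class 1 customers waiting. For either $j$, the pair of greatest ages in the two classes has a positive density on $(0,1)^2$. The choice of $q$ depends only on this pair. So with positive probability, either $j=1$ and $q$ picks class 1, or $j=k$ and $q$ picks class 2.

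On this event, let $\pi$ exchange the service slots of the class 2 customer and the youngest of the $j$ class 1 customers, and otherwise copy $q$. This needs no knowledge of the future. Let $s$ be the distance between the two slots. In the first case $1\le s\le B_2$, and the cost changes by at most $s^2+2s-cs\le B_2^2+2B_2-c$, which has negative mean. In the second case $s\ge k$, and the cost changes by at most $cs-s^2<0$.
\end{proof}

\section{Exact completeness for two classes}\label{sec:two}
The policy in Claim \ref{clm:gap} looks behind the head of a queue. For two classes, which is the setting of \cite{GH}, this is the only way to beat DDP. We now take $N=2$ and drop assumption (R).

Let $\cH\subset\cF$ consist of the policies that serve each class in order of arrival, and use no information about a customer until all earlier customers of its class have started service. Besides $\cD$, it contains round robin, exhaustive service and probabilistic priority. Its members may be randomized and may use the history of the busy period.

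\begin{clm}\label{clm:curve}
Let $f_1,f_2$ be nonnegative, nondecreasing, Lipschitz and strictly convex. Some $q\in\cD$ minimizes $\sum_i\lambda_i\E f_i(W_i^\pi)$ over $\cH$, and every minimizing sequence converges to $q$.
\end{clm}
\begin{proof}
We minimize the expected cost of a busy period. Let $x_i$ be the current time minus the arrival time of the first class $i$ customer who has not started service. So $x_i<0$ when that queue is empty. Class $i$ may be served if $x_i\ge0$, at cost $f_i(x_i)$. Serving class 1 has the transition operator
\[
P_1\varphi(x)=\E\varphi(x_1+S_1-A_1,\ x_2+S_1),
\]
where $A_1$ is exponential with rate $\lambda_1$. Indeed, $S_1$ and $A_1$ are independent of all that a policy in $\cH$ has used. Define $P_2$ symmetrically, and note that $P_1P_2=P_2P_1$.

Let $v_i(x_i)$ be the expected cost of serving only class $i$ until $x_i<0$. Put
\[
J_0=v_1+v_2,\qquad J_{n+1}=\min_{i:\,x_i\ge0}(f_i+P_iJ_n),
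\]
with $J_{n+1}=0$ when both coordinates are negative. Let $|x|=1+x_1^++x_2^+$. From state $x$, the remaining number of services $\nu$ and remaining length $B$ do not depend on the policy, and $\E(\nu+B)^2=O(|x|^2)$. The total cost, and $J_0$ at any state visited, are at most a constant times $(|x|+\nu+B)^2$. So the $n$-step cost with terminal payoff $J_0$ converges to the total cost uniformly over policies. Hence $J_n$ converges to the optimal cost $J=O(|x|^2)$. By dominated convergence, $J$ solves the optimality equation.

On $[0,\infty)^2$ put $\Delta_n=(f_2+P_2J_n)-(f_1+P_1J_n)$. Extend its positive and negative parts $\Delta_n^\pm$ by zero. Then
\[
J_{n+1}=f_1+P_1J_n-\Delta_n^-\ \text{ on }\{x_1\ge0\},\qquad J_{n+1}=f_2+P_2J_n-\Delta_n^+\ \text{ on }\{x_2\ge0\}.
\]
Apply $P_2$ to the first identity and $P_1$ to the second. Since the operators commute,
\begin{equation}\label{eq:Delta}
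\Delta_{n+1}=h_1(x_1)-h_2(x_2)+P_1\Delta_n^+-P_2\Delta_n^-,
\end{equation}
where $h_1(w)=\E f_1(w+S_2)-f_1(w)$ and $h_2(w)=\E f_2(w+S_1)-f_2(w)$ are strictly increasing.

Call a function \emph{monotone} if it is nondecreasing in $x_1$ and nonincreasing in $x_2$. If $\Delta_n$ is monotone, then so are $\Delta_n^+$ on $\{x_2\ge0\}$ and $-\Delta_n^-$ on $\{x_1\ge0\}$. These are the sets into which $P_1$ and $P_2$ lead. By \eqref{eq:Delta}, $\Delta_{n+1}-h_1+h_2$ is monotone, and hence so is $\Delta_{n+1}$.

To start the induction, note that
\[
\Delta_0(x)=[\E v_1(x_1+S_2)-v_1(x_1)]-[\E v_2(x_2+S_1)-v_2(x_2)].
\]
It suffices that each $v_i$ is convex on $[0,\infty)$. While class $i$ is served, $x_i$ is a random walk with steps $S_i-A_i$. Let $\phi(w)$ be the expected cost, starting from $w$, until it first drops below $w$. The steps and this stopping time do not depend on $w$, so $\phi$ is nondecreasing and convex. Undershoots are exponential, so the successive minima of the walk form a Poisson process of rate $\lambda_i$ below $w$. Hence $v_i(w)=\phi(w)+\lambda_i\int_0^w\phi(s)\,ds$, which is convex.

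So $\Delta=\lim_n\Delta_n$ is monotone and strictly increasing in $x_1$, and its zero set is null. It is optimal to serve class 1 when $\Delta\ge0$ and class 2 otherwise. With $\mu(ds)=e^{-s}ds$ on $[0,\infty)$, put
\[
q_1(w)=\mu[0,w]+\mu\{s:\Delta(w,s)\ge0\},\qquad q_2(w)=\mu[0,w]+\mu\{s:\Delta(s,w)<0\}.
\]
These functions are strictly increasing. If $\Delta(x)\ge0$, then $q_1(x_1)\ge\mu[0,x_1]+\mu[0,x_2]\ge q_2(x_2)$. If $\Delta(x)<0$, the reverse inequalities hold. So the optimal rule almost surely agrees with $q\in\cD$.

Finally, sum the optimality equation along a busy period. The excess cost of any $\pi\in\cH$ is then the expected sum of $|\Delta(x)|$ over the decisions at which it departs from this rule. Let $\zeta$ be the minimum of $1$ and the values of $|\Delta|$ met by $q$ in the busy period. Then $\zeta>0$ almost surely. Looking at the first departure, the excess cost is at least $\E[\zeta;\ \pi\text{ and }q\text{ differ}]$. So along a minimizing sequence the probability of a difference tends to zero.
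\end{proof}

\begin{thm}\label{thm:two}
Let $N=2$, with service times of finite variance. For every $\pi\in\cH$ there is $q\in\cD$ such that, for both classes, $\E W_i^q=\E W_i^\pi$ and $\E f(W_i^q)\le\E f(W_i^\pi)$ for every convex $f$.
\end{thm}
\begin{proof}
Write $\Pi_i^\sigma(t)=\E(W_i^\sigma-t)^+$ for $t\ge0$. These functions are $1$-Lipschitz and, by \eqref{eq:cons}, uniformly bounded. The set $\{\Pi^\sigma:\sigma\in\cH\}$ is convex, since one can choose between two policies at random at the start of each busy period. For $\varepsilon>0$ put
\[
\Psi_\varepsilon(\Pi)=\sum_i\int_0^\infty e^{-t}\Big[\varepsilon\,\Pi_i(t)+\big((\Pi_i(t)-\Pi_i^\pi(t))^+\big)^2\Big]dt .
\]
Take $\sigma_n\in\cH$ along which $\Psi_\varepsilon(\Pi^{\sigma_n})$ tends to its infimum over $\cH$ and $\Pi^{\sigma_n}$ converges pointwise, say to $\Pi^*$. Differentiating along the segment from $\Pi^*$ to any $\Pi^\sigma$ gives
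\[
\sum_i\int_0^\infty k_i(t)\big(\Pi_i^\sigma(t)-\Pi_i^*(t)\big)dt\ge0,\qquad
k_i(t)=e^{-t}\big[\varepsilon+2(\Pi_i^*(t)-\Pi_i^\pi(t))^+\big].
\]
So $(\sigma_n)$ is a minimizing sequence for the costs $f_i(w)=\lambda_i^{-1}\int_0^\infty k_i(t)(w-t)^+dt$. These satisfy the hypotheses of Claim \ref{clm:curve}. Therefore $\Pi^*=\Pi^{q_\varepsilon}$ for some $q_\varepsilon\in\cD$, and $\Psi_\varepsilon(\Pi^{q_\varepsilon})\le\Psi_\varepsilon(\Pi^\pi)=O(\varepsilon)$.

By Claim \ref{clm:compact}, $q_\varepsilon$ converges to some $q\in\cD$ along a sequence $\varepsilon\to0$. Then $\Pi_i^q\le\Pi_i^\pi$ everywhere. In particular $\E W_i^q\le\E W_i^\pi$, and \eqref{eq:cons} forces equality. The increasing convex order with equal means is the convex order.
\end{proof}

\section{Pricing and revenue management}\label{sec:pricing}
Let class 1 be the primary class, with a fixed rate $\lambda_1$ and a contracted service level $s_1$. Class $i$ measures QoS by a functional $Q_i$ of its waiting time distribution that is monotone in $\icx$. The service-provider picks a policy, together with rates $\lambda_i$, prices $\theta_i$ and service levels $s_i$ for $i\ge2$. For arbitrary demand functions $d_i$, it solves
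\[
\mathcal P:\qquad\max\ \sum_{i\ge2}\theta_i\lambda_i\quad\text{subject to}\quad Q_i(W_i^\pi)\le s_i\ \ (i\ge1),\quad\lambda_i\le d_i(\theta,s)\ \ (i\ge2),\quad\rho<1 .
\]
The problem of \cite{GH} has $N=2$, $Q_i=\E$ and $d_2=a-b\theta_2-cs_2$. Fixing $\lambda_2$ gives the provider's best response in their game.

Two consequences are immediate. For $N=2$ and policies in $\cH$, Theorem \ref{thm:two} shows that restricting $\mathcal P$, or a best response, to $\cD$ loses nothing. For any $N$, assume (R) and let the $Q_i$ also be subadditive, as CVaR and $L^r$ norms are. By Theorem \ref{thm:complete}, every feasible plan with $\pi\in\cF$ can then be run by a DDP rule at the same rates, with each $s_i$ exceeded by at most $Q_i(S_i^e)+Q_i(Z)$.

Linear rules are not enough. Let $N=2$, with unit service times. Let $M$ be the FCFS waiting time of the primary class when it is alone. Take the SLA $W_1\icx M+d$: to every risk averse primary customer, the newcomers are no worse than a fixed delay $d$. This is the constraint $Q_1(W_1)\le d$ for $Q_1(W)=\inf\{d':W\icx M+d'\}$. Keep $Q_2=\E$ and the linear demand.

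\begin{thm}\label{thm:linear}
In this model, suppose $\lambda_1/2<a/c\le\lambda_1/(2(1-\lambda_1))$. For every $d$, no linear rule $q_1(w)=w$, $q_2(w)=\beta w$ with $\beta\in[0,\infty]$ earns positive revenue. For all large $d$, a rule in $\cD$ does.
\end{thm}
\begin{proof}
Positive revenue needs $\lambda_2>0$. If $\beta\le1$, a secondary customer overtakes nobody. So $\E W_2\ge\E V>\lambda_1/(2(1-\lambda_1))\ge a/c$, and the price is negative. If $\beta\ge1$, a primary customer overtakes nobody, so $W_1$ is stochastically larger than $V$. The exponential decay rate of the $M/D/1$ workload strictly decreases with the arrival rate. Hence $\E(V-t)^+>\E(M+d-t)^+$ for large $t$, and the SLA fails.

Now let $d>1$, $q_1(w)=\one\{w>d-1\}$ and $q_2=1/2$. Consider an unbroken run of primary services. Its first customer either starts a busy period, or follows a secondary service that began when no primary customer was older than $d-1$. So it waits at most $d$. By Lindley's recursion, every customer of the run waits at most $d$ longer than it would without the secondary class. Thus the SLA holds.

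As $d\to\infty$, this rule converges to strict priority for class 2. So $\E W_2\to(\lambda_1+\lambda_2)/(2(1-\lambda_2))$. Since $\lambda_1/2<a/c$, for a small fixed $\lambda_2>0$ and all large $d$ the price $(a-\lambda_2-c\,\E W_2)/b$ is positive.
\end{proof}

\section{Discussion}
Completeness of delay dependent priorities extends from means to all risk averse measures of QoS, provided that priority may grow nonlinearly. It is exact for two classes with head-of-line information. Under (R) it holds for any number of classes, against all policies in $\cF$, up to an explicit extra delay.

Several questions remain open. Our bound on the extra delay grows when both $1-\rho$ and the smallest class load are small, and we do not know whether this is necessary. Section \ref{sec:main} does not cover heavy-tailed service times. Percentile guarantees are not monotone in the increasing convex order, so they are covered only through their CVaR upper bounds. Finally, the rule of Theorem \ref{thm:cost} is explicit, but those of Theorems \ref{thm:complete} and \ref{thm:two} come from existence arguments. An efficient synthesis algorithm for them would be useful.

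\end{document}
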